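# A short proof of the Hölder continuity of solution maps to a strongly convex parametric weak vector equilibrium problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preechasilp and Wangkeeree gave a Hölder estimate for the solution map of a parametric weak vector equilibrium problem. Their bifunction is monotone, strongly cone-convex and Hölder continuous in its second variable, and Hölder continuous in the parameter. The constraint map is Hölder continuous with midpoint convex values, and the linearly scalarized problems are solvable. We derive their theorem from a separation argument and one inequality at the midpoint of two solutions. No compactness is used, and their additional convexity assumption on image sets is not needed. In a normed space the estimate holds, with a smaller constant, on the whole neighborhood where the assumptions hold. For an arbitrary metric on a vector space, the original estimate holds locally.

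**Keywords:** Weak vector equilibrium problem, Hölder continuity, strong convexity, linear scalarization.

**MSC(2010):** Primary: 49K40; Secondary: 90C31.

## 1. Introduction

Let $K$ be a subset of a real vector space $X$, let $C$ be a convex cone with nonempty interior in a normed space $Y$, and let $f:X\times X\to Y$. A point $\bar x\in K$ solves the weak vector equilibrium problem if
$$f(\bar x,y)\notin-\operatorname{int}C,\qquad\forall y\in K.$$
This vector form of the problem of Blum and Oettli [4] covers vector optimization and vector variational inequalities. When $K$ and $f$ depend on parameters, one wants to know how fast the solution set can move.

Early Hölder estimates, such as those in [1, 3], rest on conditions of strong monotonicity type. Li and Li [7] combined strong monotonicity with linear scalarization to treat solution sets that are not singletons. However, the bifunction $g(y)-g(x)$ of an optimization problem is not strongly monotone. Anh, Khanh and Tam [2] used strong convexity instead in the scalar case, and Preechasilp and Wangkeeree [8, Theorem 3.7] carried this over to weak vector problems. Later, Wangkeeree, Anh and Kerdkaew [11] studied primal and dual problems under strong convexity, and Tam [10] worked with strong quasiconvexity.

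The proof in [8] has four parts: a quoted scalarization theorem, an estimate for perturbations of $f$, a longer estimate for perturbations of $K$, and a finite covering of a weak\* compact base of the dual cone. The purpose of this note is to give a simpler proof. We observe that the midpoint of two scalarized solutions is almost feasible for both problems, so both can be tested there in the same way. The resulting inequality replaces the two estimates. It is uniform in the scalarizing functional, so no covering is needed. We also prove the scalarization step, and the only result quoted in the normed case is the Hahn–Banach separation theorem.

The ingredients are not new. Comparing solutions that share a scalarizing functional comes from [7]. The use of strong convexity comes from [2], and both midpoint testing and the passage through an intermediate solution appear in [8]. Our contribution is the symmetric arrangement and the steps it removes. Our comparison of proofs is with [8]; for the other papers on equilibrium problems we rely on their abstracts or on the account in [8].

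Section 2 fixes the notation and proves the scalarization lemma. Section 3 contains the main theorem and its proof, and Section 4 applies it to vector optimization.

## 2. Preliminaries

Let $\Lambda$ and $M$ be metric spaces and $Y$ a real normed space. Except in Proposition 3.6, $X$ is a real normed space with closed unit ball $B(0,1)$. All distances are denoted by $d$. Let $C\ne Y$ be a pointed closed convex cone in $Y$, and fix $e\in\operatorname{int}C$. Write $u\le_C v$ when $v-u\in C$, and put
$$B_e^*:=\{\xi\in Y^*:\ \xi\ge0\text{ on }C,\ \langle\xi,e\rangle=1\}.$$
Each $\xi\in B_e^*$ preserves the order. It is also positive on $\operatorname{int}C$, since $c\in\operatorname{int}C$ implies $te\le_C c$ for some $t>0$.

Given $K:\Lambda\rightrightarrows X$ and $f:X\times X\times M\to Y$, the weak solution set and the $\xi$-solution set are
$$S_W(\lambda,\mu):=\{x\in K(\lambda): f(x,y,\mu)\notin-\operatorname{int}C,\ \forall y\in K(\lambda)\},$$
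$$S(\xi,\lambda,\mu):=\{x\in K(\lambda): \langle\xi,f(x,y,\mu)\rangle\ge0,\ \forall y\in K(\lambda)\}.$$
Positivity on $\operatorname{int}C$ gives
$$S(\xi,\lambda,\mu)\subset S_W(\lambda,\mu),\qquad\forall\xi\in B_e^*.\tag{2.1}$$

**Definition 2.1** ([7, 8]). Let $g$ map a set $D$ into $Y$, and let $n,\delta,h,\alpha>0$.

(i) If $D$ is a metric space, $g$ is *$n.\delta$-Hölder continuous w.r.t. $e$* when
$$g(x)\le_C g(y)+n\,d^\delta(x,y)e,\qquad\forall x,y\in D.$$

(ii) If $D\subset X$ is convex, $g$ is *$h.\alpha$-strongly $C$-convex w.r.t. $e$* when, for all $x,y\in D$ and $t\in(0,1)$,
$$g((1-t)x+ty)\le_C(1-t)g(x)+tg(y)-ht(1-t)d^\alpha(x,y)e.$$

A set is *midpoint convex* if it contains the midpoint of any two of its points. The next lemma is the usual scalarization argument (cf. [6, 7]), adapted to such sets.

**Lemma 2.2.** *Let $Q\subset X$ be midpoint convex, and let $g:Q\to Y$ satisfy $g(\frac{y+y'}2)\le_C\frac12(g(y)+g(y'))$ for all $y,y'\in Q$. Suppose that $g(Q)$ does not meet $-\operatorname{int}C$ and that $g(x)\le_C0$ for some $x\in Q$. Then there is $\xi\in B_e^*$ with $\langle\xi,g(y)\rangle\ge0$ for all $y\in Q$.*

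*Proof.* The set $V:=g(Q)+C$ is midpoint convex and contains $C$. It misses $-\operatorname{int}C$, because $C+\operatorname{int}C\subset\operatorname{int}C$. The closure of $V$ is convex, by density of the dyadic rationals, and still misses the open convex set $-\operatorname{int}C$. The separation theorem for two disjoint nonempty convex sets, one of them open [9, Theorem 3.4(a)], gives $\xi\in Y^*$ and $s\in\mathbb R$ with
$$\langle\xi,u\rangle<s\le\langle\xi,v\rangle,\qquad\forall u\in-\operatorname{int}C,\ \forall v\in V.$$
Taking $v=0$ and $u=-te$ with $t\downarrow0$ shows that $s=0$. Hence $\xi\ge0$ on $C$ and on $g(Q)$, and $\langle\xi,e\rangle>0$. Divide $\xi$ by $\langle\xi,e\rangle$. □

Since $0\notin\operatorname{int}C$, the case $g=0$ shows that $B_e^*\neq\emptyset$.

## 3. Hölder continuity of solution maps

Fix neighborhoods $N(\lambda_0)$ of $\lambda_0\in\Lambda$ and $N(\mu_0)$ of $\mu_0\in M$. Let $l,\beta,n,\delta,h,\alpha,m,\gamma>0$ and $0\le\theta<\alpha$. The assumptions of [8] are that the following hold for all $\lambda,\lambda_1,\lambda_2\in N(\lambda_0)$, $\mu,\mu_1,\mu_2\in N(\mu_0)$ and $x,y\in K(N(\lambda_0))$.

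**(H₁)** $K(\lambda)$ is midpoint convex, and $K(\lambda_1)\subset K(\lambda_2)+l\,d^\beta(\lambda_1,\lambda_2)B(0,1)$.

**(H₂)** $f(x,y,\mu)+f(y,x,\mu)\le_C0$. In particular, $f(x,x,\mu)\le_C0$.

**(H₃)** $f(x,\cdot,\mu)$ is $n.\delta$-Hölder continuous and $h.\alpha$-strongly $C$-convex w.r.t. $e$ on $\operatorname{conv}K(N(\lambda_0))$.

**(H₄)** $f(x,y,\mu_1)\le_C f(x,y,\mu_2)+m\,d^\gamma(\mu_1,\mu_2)\,d^\theta(x,y)e$ whenever $x\ne y$.

**Remark 3.1.** In [8], $X$ is called a metric space, but convex combinations are formed in it, and $x_1\in x_2+\rho B(0,1)$ is identified with $d(x_1,x_2)\le\rho$ (see (3.12) and (3.14) there). This identification is valid exactly when $d$ comes from a norm, which explains our setting. Proposition 3.6 covers the other reading, in which $d$ is any metric and the inclusions stand for distance inequalities.

**Lemma 3.2.** *Assume* (H₁)–(H₄). *Let $\xi\in B_e^*$, and for $i=1,2$ let $(\lambda_i,\mu_i)\in N(\lambda_0)\times N(\mu_0)$ and $x_i\in S(\xi,\lambda_i,\mu_i)$. If $r:=d(x_1,x_2)>0$, then*
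$$h\,r^\alpha\le m\,d^\gamma(\mu_1,\mu_2)\,r^\theta+2^{2-\delta}n\,l^\delta d^{\beta\delta}(\lambda_1,\lambda_2).\tag{3.1}$$

*Proof.* Put $\varphi_i:=\langle\xi,f(\cdot,\cdot,\mu_i)\rangle$, $\varepsilon:=l\,d^\beta(\lambda_1,\lambda_2)$ and $z:=\frac12(x_1+x_2)$. Let $\{i,j\}=\{1,2\}$. By (H₁) there is $y_i\in K(\lambda_i)$ with $d(y_i,x_j)\le\varepsilon$. The point $z_i:=\frac12(x_i+y_i)$ lies in $K(\lambda_i)$, and $d(z_i,z)\le\varepsilon/2$. We use in turn that $x_i$ is a $\xi$-solution, Hölder continuity, and strong convexity together with $\varphi_i(x_i,x_i)\le0$:
$$0\le\varphi_i(x_i,z_i)\le\varphi_i(x_i,z)+n\Big(\frac\varepsilon2\Big)^\delta\le\frac12\varphi_i(x_i,x_j)-\frac h4r^\alpha+n\Big(\frac\varepsilon2\Big)^\delta.$$
Add the cases $i=1,2$ and multiply by $2$. Then (H₂) and (H₄) give
$$h\,r^\alpha-2^{2-\delta}n\varepsilon^\delta\le\varphi_1(x_1,x_2)+\varphi_2(x_2,x_1)\le\varphi_1(x_1,x_2)-\varphi_2(x_1,x_2)\le m\,d^\gamma(\mu_1,\mu_2)\,r^\theta.\qquad\square$$

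**Theorem 3.3.** *Assume* (H₁)–(H₄), *and assume that $S(\xi,\lambda,\mu)\ne\emptyset$ for all $\xi\in B_e^*$ and $(\lambda,\mu)\in N(\lambda_0)\times N(\mu_0)$. Then $S_W$ has nonempty values on $N(\lambda_0)\times N(\mu_0)$, and for all $(\lambda_1,\mu_1),(\lambda_2,\mu_2)$ in this set,*
$$S_W(\lambda_1,\mu_1)\subset S_W(\lambda_2,\mu_2)+\left(\Big(\frac mh\Big)^{\frac1{\alpha-\theta}}d^{\frac\gamma{\alpha-\theta}}(\mu_1,\mu_2)+\Big(\frac{2^{2-\delta}nl^\delta}h\Big)^{\frac1\alpha}d^{\frac{\beta\delta}\alpha}(\lambda_1,\lambda_2)\right)B(0,1).\tag{3.2}$$

*Proof.* Nonemptiness follows from (2.1). Let $x_1\in S_W(\lambda_1,\mu_1)$. By (H₁)–(H₃), Lemma 2.2 applies to $Q=K(\lambda_1)$ and $g=f(x_1,\cdot,\mu_1)$, so $x_1\in S(\xi,\lambda_1,\mu_1)$ for some $\xi\in B_e^*$. Choose $x'\in S(\xi,\lambda_1,\mu_2)$ and $x_2\in S(\xi,\lambda_2,\mu_2)$. Then $x_2\in S_W(\lambda_2,\mu_2)$ by (2.1).

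For the pair $x_1,x'$ the last term of (3.1) vanishes, and for the pair $x',x_2$ the term containing $m$ vanishes. Therefore
$$d^{\alpha-\theta}(x_1,x')\le\frac mh\,d^\gamma(\mu_1,\mu_2),\qquad d^\alpha(x',x_2)\le\frac{2^{2-\delta}nl^\delta}h\,d^{\beta\delta}(\lambda_1,\lambda_2),$$
each bound being trivial if its two points coincide. The triangle inequality gives (3.2). □

**Remark 3.4.** Theorem 3.3 contains [8, Theorem 3.7] and differs from it in three ways.

(i) The constant $4$ of [8] is replaced by $2^{2-\delta}<4$. Symmetry matters here. The proof in [8] takes a factor $\frac12$ out of a Hölder estimate between two midpoints, where the norm gives $2^{-\delta}$. For $\delta<1$, that route yields $2+2^{2-\delta}$ rather than $4$.

(ii) The neighborhoods need not be shrunk.

(iii) The sets $f(x,K(N(\lambda_0)),\mu)+C$ are not assumed convex.

The assumption dropped in (iii) does not follow from the others.

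**Example 3.5.** Take $X=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $e=(1,1)$, $\Lambda=\{0\}\cup\{1/k:k\ge1\}$ and $\lambda_0=0$. Let $K(\lambda)=\{\lambda\}$ and $f(x,y,\mu)=g(y)-g(x)$, where $g(y)=(y^2,(1-y)^2)$. The assumptions of Theorem 3.3 hold with $l=\beta=\delta=h=m=\gamma=1$, $n=\alpha=2$ and $\theta=0$.

Every neighborhood $N$ of $0$ contains two consecutive points $a<b$ of $\Lambda$. The inequality $g(w)\le_C\frac12(g(a)+g(b))$ forces $a<w<b$, and hence $w\notin K(N)$. So $f(x,K(N),\mu)+C$ is not convex.

We finish with the second reading mentioned in Remark 3.1. If a metric merely satisfies $d(\frac{x+y}2,\frac{x+y'}2)\le d(y,y')$, the proof above already works, with $\varepsilon$ in place of $\varepsilon/2$, and gives the constant $4$. Locally, even this condition can be removed by the standard device of a growth condition at a solution (cf. [5, Section 4.4]).

**Proposition 3.6.** *Let $X$ be a real vector space with an arbitrary metric $d$. Make the assumptions of Theorem 3.3, reading $x\in y+\rho B(0,1)$ as $d(x,y)\le\rho$ throughout. Then its conclusion holds, with $4$ in place of $2^{2-\delta}$, on $\widetilde N(\lambda_0)\times N(\mu_0)$ for some neighborhood $\widetilde N(\lambda_0)$ of $\lambda_0$.*

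*Proof.* Lemma 2.2 does not involve $d$. Lemma 3.2 remains valid for $\lambda_1=\lambda_2$, since then $z_i=z$. So it suffices to prove
$$d(x_1,x_2)\le(4n\varepsilon^\delta/h)^{1/\alpha}\quad\text{for }x_i\in S(\xi,\lambda_i,\mu),\tag{3.3}$$
whenever $\varepsilon=l\,d^\beta(\lambda_1,\lambda_2)$ is below a fixed positive threshold.

Put $\varphi:=\langle\xi,f(\cdot,\cdot,\mu)\rangle$. By (H₂) we may number the points so that $\varphi(x_1,x_2)\le0$. Choose $y\in K(\lambda_1)$ with $d(y,x_2)\le\varepsilon$. For $t=2^{-k}$, the point $(1-t)x_1+ty$ lies in $K(\lambda_1)$, so
$$0\le t\varphi(x_1,y)-ht(1-t)d^\alpha(x_1,y).$$
Dividing by $t$ and letting $k\to\infty$ gives $h\,d^\alpha(x_1,y)\le\varphi(x_1,y)\le n\varepsilon^\delta$. Hence $d(x_1,x_2)\le(n\varepsilon^\delta/h)^{1/\alpha}+\varepsilon$. If $\delta<\alpha$, this implies (3.3) below a threshold depending only on $n,h,\alpha,\delta$.

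It remains to see that $\delta<\alpha$ whenever $x_1\ne x_2$. Put $w_s:=(1-s)x_1+sx_2$. The function $p(s):=\varphi(x_1,w_s)$ is strictly convex on $[0,1]$, so it has a nonzero derivative at some $s\in(0,1)$. With $\rho_t:=d(w_{s+t},w_{s-t})$, assumption (H₃) gives, as $t\downarrow0$,
$$\tfrac h2\rho_t^\alpha\le p(s+t)+p(s-t)-2p(s)=o(t),$$
$$n\rho_t^\delta\ge|p(s+t)-p(s-t)|=2|p'(s)|t+o(t).$$
Thus $\rho_t\to0$ and $\rho_t^{\alpha-\delta}\to0$, which forces $\delta<\alpha$. □

## 4. Application

Let $X$ again be normed, and let $g:X\times M\to Y$. The set of weakly efficient points of $g(\cdot,\mu)$ on $K(\lambda)$ is
$$S_O(\lambda,\mu):=\{x\in K(\lambda):g(y,\mu)-g(x,\mu)\notin-\operatorname{int}C,\ \forall y\in K(\lambda)\}.$$

**Corollary 4.1.** *Assume* (H₁), *and assume the following for all $\xi\in B_e^*$, $(\lambda,\mu)\in N(\lambda_0)\times N(\mu_0)$ and $x\in K(N(\lambda_0))$.*

**(O₁)** *$g(\cdot,\mu)$ is $n.\delta$-Hölder continuous and $h.\alpha$-strongly $C$-convex w.r.t. $e$ on $\operatorname{conv}K(N(\lambda_0))$.*

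**(O₂)** *$g(x,\cdot)$ is $m.\gamma$-Hölder continuous w.r.t. $e$ on $N(\mu_0)$.*

**(O₃)** *$\langle\xi,g(\cdot,\mu)\rangle$ attains its minimum on $K(\lambda)$.*

*Then $S_O$ has nonempty values on $N(\lambda_0)\times N(\mu_0)$ and satisfies (3.2) there, with $\theta=0$ and with $2m$ in place of $m$.*

*Proof.* Put $f(x,y,\mu):=g(y,\mu)-g(x,\mu)$. Then (H₂) holds with equality, and (O₁) gives (H₃). Applying (O₂) at $x$ and at $y$ gives (H₄) with $\theta=0$ and constant $2m$. By (O₃), the $\xi$-solution sets are nonempty. Apply Theorem 3.3. □

The further assertion in [8, Corollary 4.1] that $S_O$ is single-valued does not hold in general. For the map $g$ of Example 3.5 and $K\equiv[0,1]$, one has $S_O\equiv[0,1]$.

## 5. Conclusions

Under (H₁)–(H₄) and solvability of the scalarized problems, the theorem of Preechasilp and Wangkeeree follows from one separation and the midpoint inequality (3.1). The covering argument and the convexity assumption on image sets are unnecessary. In normed spaces the proof also lowers the constant and keeps the original neighborhoods.
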